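\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amsthm,times,fullpage,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{satLLL}{LLL for $k$-SAT}
\newtheorem*{distortion}{Distortion}
\newtheorem*{shield}{Shielded Walk}

\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{How Much Distortion Does Focused Search Need?\\ Thresholds for Random $k$-SAT with Large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A focused algorithm for satisfiability repeatedly picks a violated clause and gives random new values to its variables. Its \emph{distortion} with respect to the uniform measure, a notion due to Achlioptas, Iliopoulos and Kolmogorov, is the largest factor $d$ by which it favors an outcome over uniform resampling. The case $d=1$ is the Moser--Tardos algorithm.

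We show that on random $k$-SAT, for large $k$ and $1\le d\le 2^{0.99k}$, the reach of such algorithms is logarithmic in their distortion. A simple algorithm of distortion at most $d$ finds a solution in linearly many steps up to clause density $c\,2^k\ln(2d)/k^2$. Above density $K\,2^k\ln(kd)/k^2$, \emph{every} algorithm of distortion at most $d$ whose starting state is independent of the formula needs exponentially many steps. This holds even if it has unlimited computing power for choosing clauses and biasing values. For oblivious clause choice, such as a fixed order or a uniformly random violated clause, $\ln(kd)$ improves to $\ln(2d)$. For these rules we also prove that the Moser--Tardos algorithm has a sharp threshold at density $(1+o_k(1))2^{k+1}/k^2$, a factor $e$ beyond the density corresponding to the Lov\'asz Local Lemma.
\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

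Let $F$ be a $k$-CNF formula on $n$ variables and let $\Omega=\{0,1\}^n$ be the set of its assignments, which we call \emph{states}. Each clause defines a \emph{flaw}, the set of states that violate it, and we seek a state that lies in no flaw. A \emph{focused} algorithm~\cite{Pap} looks for one by making two choices over and over: which violated clause to address, and which new values to give to its variables.

The simplest way to make the second choice is to toss $k$ fair coins. Moser and Tardos~\cite{MT} proved that this finds a solution quickly under the condition of the Lov\'asz Local Lemma (LLL), however the first choice is made. For satisfiability, the following form of the lemma is asymptotically optimal.

\begin{satLLL}[Gebauer--Szab\'o--Tardos~\cite{GST}]
If every variable occurs in at most $2^{k+1}/(e(k+1))$ clauses, then $F$ is satisfiable.
\end{satLLL}

Harvey and Vondr\'ak~\cite{HV} identified the property of fair coins that drives the analysis. If a uniformly random state is conditioned to violate a clause and the clause is then resampled, the result is again uniform. They developed an algorithmic LLL for actions that restore a measure in this way, which they called \emph{resampling oracles}. Achlioptas, Iliopoulos and Kolmogorov~\cite{AIK}, building on~\cite{AI}, extended the theory to actions that do not restore the measure. They charge each action for the extent of its failure. For the uniform measure and actions confined to the addressed clause, their quantity is the following.

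\begin{distortion}[\cite{AIK}]
A focused algorithm has distortion at most $d$ if, in every step, each of the $2^k$ assignments to the variables of the addressed clause is chosen with probability at most $d\,2^{-k}$.
\end{distortion}

There are thus two ways in which one might hope to improve on the Moser--Tardos algorithm. The first is to distort. The thesis of~\cite{AIK}, pursued further in~\cite{AIS}, is that distortion lets local search do things that exact resampling cannot. But the evidence consists of \emph{sufficient} conditions for convergence. Comparing two such conditions leaves open that the undistorted algorithm works just as well and only its analysis falls short.

The second way is to choose flaws well. Local lemmas either allow any flaw choice~\cite{MT,Kol} or prescribe one for the sake of the proof, so they do not say what a good choice can gain. The Moser--Tardos algorithm is known to converge under Shearer's condition~\cite{KS} and somewhat beyond it~\cite{Harris,HLS}, and in experiments it goes much further. Catarata et al.~\cite{CCSSVZ} asked where its limit lies and how much the choice of constraint matters, and studied both questions experimentally. The second question is also raised in~\cite{AIK}.

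We measure both resources on random $k$-SAT. Let $\alpha$ be the number of clauses per variable and put
\[
\beta=\alpha k^2/2^k \enspace .
\]
On this scale the average number of occurrences of a variable meets the LLL bound at $\beta\approx 2/e$, while solutions exist up to $\beta\approx k^2\ln 2$~\cite{AP}. For large $k$, $d\le 2^{0.99k}$, and a starting state independent of $F$, we prove the following.
\begin{itemize}
\item Distortion $d$ suffices to reach $\beta=c\ln(2d)$ in linearly many steps.
\item No algorithm of distortion $d$ gets past $\beta=K\ln(kd)$ in subexponentially many steps. The algorithm may know the formula and all its solutions, and may choose flaws and probabilities in any way.
\item If flaws are chosen by an oblivious rule (Definition~\ref{def:oblivious}), the limit is $\beta=\Theta(\ln(2d))$. For such rules and $d=1$ it is $\beta=2+o_k(1)$.
\end{itemize}
So distortion extends the reach of focused search by a factor of order $k$. Flaw choice alone extends it by a factor $O(\ln k)$ at most, and we do not know whether this logarithm is needed.

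The lower bounds apply at densities where other algorithms find solutions easily. The obstacle is the noise that an algorithm of bounded distortion must inject into its own state. Suppose that it has a fair chance of stopping at time $t$. We rewind it a little and let it branch repeatedly into independent copies. There is still a fair chance that all copies stop at time $t$. But noise drives the copies apart, so each of them must find its own solution in an essentially unexplored part of the formula. Distortion buys each copy a bounded amount of luck, and this is not enough. With sufficiently many copies the shortfall outweighs a union bound over all $2^n$ states at the root. Hence it does not matter what the algorithm achieved before the rewind.

\section{Statement of Results}\label{sec:results}

Theorem~\ref{thm:lower} is the general lower bound, Theorem~\ref{thm:upper} gives the matching algorithm, and Theorem~\ref{thm:MT} locates the threshold of the Moser--Tardos algorithm.

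\subsection{Setup}

Let $\cC$ be the set of all $2^k\binom nk$ clauses on $k$ distinct variables. The random formula $F$ of density $\alpha>0$ contains each clause of $\cC$ independently with probability $p=\alpha n/|\cC|$. Every state violates $\binom nk$ clauses of $\cC$, so the expected number of clauses of $F$ that a fixed state violates is
\[
N=p\binom nk=\beta n/k^2 \enspace .
\]
We keep $k,\alpha,d$ fixed and let $n\to\infty$. An event holds \emph{with high probability} (w.h.p.) if its probability, over $F$ and the run together, tends to $1$. Distances between states are Hamming distances. We write $\vbl(A)$ for the set of variables in a family $A$ of clauses. A variable is \emph{true in} a clause if its literal there is true.

A \emph{focused algorithm} starts at a state $\sigma_0$ that is independent of $F$, for instance a fixed or a uniformly random one. While some clause of $F$ is violated, it picks such a clause, which it \emph{addresses}, and assigns new values to its variables. A variable whose value changes is \emph{flipped}. Both choices may be random, and may depend arbitrarily on $F$ and on the history of the run. The distortion bound $d2^{-k}$ is required to hold given $F$, the history and the addressed clause.

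When the transition probabilities $\rho_i(\sigma,\tau)$ depend only on the flaw and the state, this is exactly the distortion of~\cite{AIK} for the uniform measure. Indeed, only one state $\sigma$ violating clause $i$ can lead to a given $\tau$, so their quantity $d_i$ equals $2^k\max_{\sigma,\tau}\rho_i(\sigma,\tau)$. In particular, fair coins are the only resampling oracle for the uniform measure that is confined to the clause.

\begin{definition}\label{def:oblivious}
A flaw choice rule is \emph{oblivious} if at each step it orders $\cC$ as a function of the time, the current state and a random seed, and then picks the first violated clause of $F$ in that order. The seed and $\sigma_0$ are jointly independent of $F$, and the seed counts as part of the history.
\end{definition}

The fixed permutation of the simple walk in~\cite{AIK} is oblivious, provided it is chosen independently of $F$. So is the choice of a uniformly random violated clause. Recursive rules are not oblivious, since they keep a stack. Note that obliviousness does not restrict how the new values are chosen.

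\begin{definition}
An algorithm \emph{succeeds} if w.h.p.\ it stops within $n$ steps. It \emph{stalls} if, for some $\kappa>0$ not depending on $n$, w.h.p.\ it does not stop within $e^{\kappa n}$ steps.
\end{definition}

\subsection{A General Lower Bound}

\begin{theorem}[Main result]\label{thm:lower}
For every $\delta\in(0,1)$ there are $K$ and $k_0$ such that the following hold for all $k\ge k_0$ and $1\le d\le 2^{(1-\delta)k}$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha\ge K\,2^k\ln(kd)/k^2$, then every focused algorithm of distortion at most $d$ stalls.
\item If $\alpha\ge K\,2^k\ln(2d)/k^2$, then every focused algorithm of distortion at most $d$ with an oblivious flaw choice rule stalls.
\end{enumerate}
\end{theorem}

\begin{remark}
Some upper limit on $d$ is necessary. With $d=2^k$ an algorithm of unlimited power can copy values from a solution, so it succeeds whenever $F$ is satisfiable.
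\end{remark}

\subsection{A Matching Algorithm}

Call a variable \emph{critical} if it is the only true variable of some clause of $F$. Avoiding such variables is an old idea, found for example in~\cite{SKC} and in the algorithm \textsc{Fix}~\cite{Fix}. Each variable that we protect doubles the distortion, so we can protect only a few. Call a variable \emph{used} if it belongs to a clause addressed in an earlier step. Let $0\le D\le k/2$ be an integer.

\begin{shield}
To address a clause $C$, let $B$ be the set of variables of $C$ that are used or critical. If $|B|\le D$, keep the values on $B$ and resample the other variables of $C$ uniformly (a \emph{shielded} step). Otherwise resample all variables of $C$ uniformly (an \emph{open} step).
\end{shield}

This walk has distortion at most $2^D$. It remembers one bit per variable, and its actions can be computed in polynomial time. For $D=0$ it is the Moser--Tardos algorithm.

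\begin{theorem}\label{thm:upper}
There are $c>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and $1\le d\le 2^k$. If $\alpha\le c\,2^k\ln(2d)/k^2$, then the Shielded Walk with $D=\lfloor\min\{\log_2 d,\,k/2\}\rfloor$ succeeds under every oblivious rule.
\end{theorem}

Theorems~\ref{thm:lower}(a) and~\ref{thm:upper} match up to a constant factor for $k\le d\le 2^{(1-\delta)k}$. For example, fix $0<\theta<1$. The least distortion with which a focused algorithm can succeed at $\beta=k^\theta$ is $\exp(\Theta(k^\theta))$, and neither computing power nor flaw choice can lower this.

\subsection{A Sharp Threshold for Resampling}

\begin{theorem}\label{thm:MT}
For every $\eps\in(0,1)$ there is $k_0$ such that for all $k\ge k_0$ and every oblivious rule, the Moser--Tardos algorithm
\begin{enumerate}[label=(\alph*)]
\item succeeds if $\alpha\le(1-\eps)\,2^{k+1}/k^2$;
\item stalls if $\alpha\ge(1+\eps)\,2^{k+1}/k^2$.
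\end{enumerate}
\end{theorem}

The location has a simple explanation, of the kind given for Walksat by Semerjian and Monasson~\cite{SM}. A step flips about $k/2$ variables, and in a typical state each flip breaks $\beta/k$ clauses on average. So violations multiply when $\beta>2$. The difficulty is to show that in exponentially many steps the walk never finds a state from which it can do better.

\subsection{Comparison with Other Lower Bounds}

The closest earlier results concern Walksat, which flips one random variable of a random violated clause. Coja-Oghlan and Frieze~\cite{CF} proved that it finds solutions efficiently up to density $\Omega(2^k/k)$. Coja-Oghlan, Haqshenas and Hetterich~\cite{CHH} proved that it stalls above density $O(2^k\ln^2k/k)$. Its distortion $2^k/k$ lies outside the range of Theorem~\ref{thm:lower}. Since Walksat has no memory, \cite{CF} and Theorem~\ref{thm:lower}(a) separate distortion from exact resampling also among the memoryless actions of~\cite{AIK}.

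Bresler and Huang~\cite{BH} ruled out low-degree algorithms above a constant multiple of $2^k\ln k/k$, the density at which the solutions shatter~\cite{AC}. Such proofs run correlated copies of an algorithm and show that the resulting pattern of solutions does not exist. We borrow the use of many copies, which goes back to Rahman and Vir\'ag~\cite{RV}, and their arrangement in a tree, due to Huang and Sellke~\cite{HS}. We do not need the pattern to be absent. We only bound its total weight under the noise of the algorithm. This is why our bounds hold far below the shattering threshold and need no assumption on how the algorithm depends on $F$.

Our results concern the uniform measure and actions that change only the variables of the addressed clause. We make no claim about resampling oracles that change other variables too.

\section{Bounding the Probabilities of End States}\label{sec:tools}

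If $\alpha>2^k$, the expected number of solutions is at most $2^ne^{-N}\le(2/e)^n$, and every algorithm stalls. From now on we assume $\alpha\le 2^k$, that is, $N\le n$.

Our first lemma is a variant of~\cite[Lemma 1]{AIK} that ignores the order of the flaws, in the spirit of the resampling table of~\cite{MT}.

\begin{lemma}\label{lem:charge}
Fix $F$, an algorithm of distortion at most $d$, and a history. Let $A$ be a multiset of $t$ clauses and $\tau$ a state. The probability that the next $t$ steps address exactly $A$, in some order, and end at $\tau$ is at most $d^{\,t}\,2^{-|\vbl(A)|}$.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. The first step must address some $C\in A$. Let $A'$ be $A$ with one copy of $C$ removed. The $j=|\vbl(A)|-|\vbl(A')|$ variables of $C$ outside $\vbl(A')$ will not be touched again, so they must receive their values in $\tau$. Given $C$, this has probability at most $2^{k-j}\cdot d2^{-k}=d2^{-j}$. Now apply the induction hypothesis to $A'$.
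\end{proof}

Next we show that an algorithm cannot undo its own noise. Call a family of distinct clauses \emph{$\eps$-expanding} if, for every $s$, any $s$ of them contain at least $(1-\eps)ks$ variables. The following fact is standard.

\begin{lemma}\label{lem:expand}
For every $\eps\in(0,1)$ there is $c_0(\eps)>0$ such that, for all large $k$, w.h.p.\ every family of at most $c_0n/k$ clauses of $F$ is $\eps$-expanding.
\end{lemma}

\begin{proof}
Reveal the variables of $s$ independent uniform clauses one at a time. Each repeats an earlier one with probability at most $ks/(n-k)\le 2ks/n$. So the expected number of sets of $s$ clauses of $F$ with fewer than $(1-\eps)ks$ variables is at most
\[
\frac{(\alpha n)^s}{s!}\,2^{ks}\left(\frac{2ks}{n}\right)^{\eps ks}
\le\left[2ek\,4^k\left(\frac{2ks}{n}\right)^{\eps k-1}\right]^s .
\]
Choose $c_0$ with $(2c_0)^{\eps/2}\le 1/8$. For $s\le c_0n/k$ and large $k$, the bracket is at most $4ek^22^{-k}s/n\le s/n$. Finally, $\sum_{1\le s\le n/2}(s/n)^s=o(1)$.
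\end{proof}

Let $C_1,\dots,C_t$ be a sequence of clauses, possibly with repetitions. A pair $(i,x)$ with $x\in\vbl(C_i)$ is a \emph{handover} if the next term that contains $x$ exists and is a clause other than $C_i$.

\begin{lemma}\label{lem:handover}
If the distinct clauses of the sequence are $\eps$-expanding, there are at most $2\eps kt$ handovers.
\end{lemma}

\begin{proof}
Among the terms that contain a variable $x$, fix a most frequent clause, and let $e_x$ be the number of terms different from it. Every handover at $x$ starts or ends at one of these terms, so there are at most $2e_x$ handovers at $x$. Let $A_j$ be the set of clauses that appear at least $j$ times. Then $\sum_j|A_j|=t$, and the largest multiplicity of a clause containing $x$ is the number of $j$ with $x\in\vbl(A_j)$. Hence
\[
\sum_x e_x=\sum_{j\ge1}\bigl(k|A_j|-|\vbl(A_j)|\bigr)\le\eps kt \enspace . \qedhere
\]
\end{proof}

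Given $\delta$, fix $\eta\in(0,1/2)$ whose binary entropy is at most $\delta/2$.

\begin{lemma}\label{lem:drift}
Let $0<\eps\le\eta/4$ and let $k$ be large. W.h.p.\ $F$ has the following property. Take any algorithm of distortion at most $2^{(1-\delta)k}$, any history, any state $\tau$ and any $t\le n/k^{3/2}$. Except with probability $e^{-t}$, if the algorithm makes $t$ more steps, then
\begin{enumerate}[label=(\alph*)]
\item the clauses addressed in these steps contain at least $(1-\eps)kt$ distinct variables, and
\item the final state is at distance at least $\eta kt/2$ from $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:expand} we may assume that every family of at most $n/k^{3/2}$ clauses of $F$ is $(\eps\eta/8)$-expanding. Call a step \emph{idle} if its $k$ new values are within distance $\eta k$ of the old values, or of the values in $\tau$. There are at most $2\cdot2^{\delta k/2}$ such outcomes, each of probability at most $2^{-\delta k}$. So the probability of $\eps t/4$ or more idle steps is at most $2^t(2^{1-\delta k/2})^{\eps t/4}\le e^{-t}$. Suppose that there are fewer.

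If step $i$ flips $x$, then its clause stays satisfied until another clause flips $x$ back. So if that clause is addressed again, $(i,x)$ is a handover. By Lemma~\ref{lem:handover}, at most $(\eps\eta kt/4)/(\eta k)=\eps t/4$ non-idle steps have their clause addressed again. Thus at least $(1-\eps/2)t$ distinct clauses are addressed, and expansion gives (a).

The non-idle steps assign at least $\frac34\eta kt$ values that disagree with $\tau$. By (a), at most $\eps kt\le\frac14\eta kt$ of all the assigned values are later overwritten. This gives (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Branching the Run}

Let $w\ge4/\eta$ be a constant that does not depend on $k$, and put
\[
W=\lceil wn/k^2\rceil,\qquad L=\lceil3\log_2k\rceil \enspace .
\]
For large $k$ we have $LW\le n/k^{3/2}$. To bound the probability that the algorithm stops after exactly $t$ steps, let
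\[
\ell=\min\{L,\lfloor t/W\rfloor\},\qquad M=2^\ell,\qquad u=\max\{0,\,t-LW\} \enspace .
\]
Fix $F$ and a history up to time $u$. Continue the run until time $t-\ell W$. This first segment, the \emph{trunk}, has fewer than $W$ steps, possibly none. Then, $\ell$ times in succession, extend each current run by two conditionally independent segments of $W$ steps. We obtain a tree with $2M-1$ segments and fewer than $2MW$ steps. Each of its $M$ branches is distributed as a run of the algorithm.

The tree is \emph{complete} if no branch stops before time $t$. The $M$ states at time $t$ are then its \emph{leaves}. It is \emph{successful} if it is complete and all leaves satisfy $F$. For a leaf $z$ and $1\le h\le\ell$, let $\cT_h(z)$ consist of the $h$-th segment from the end of the branch of $z$, together with all its descendants.

\begin{definition}
A complete tree is \emph{spread} if, for every leaf $z$ and every $1\le h\le\ell$, all states visited by segments outside $\cT_h(z)$ are at distance at least $\eta khW/2$ from $z$.
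\end{definition}

Given all segments outside $\cT_h(z)$, the last $h$ segments leading to $z$ form an ordinary run of $hW$ steps. So Lemma~\ref{lem:drift}(b), with a union bound over $O(n)$ choices of $z$, $h$ and the visited state, shows that w.h.p.\ $F$ is such that for every $t$ and every history
\begin{equation}\label{eq:spread}
\Pr[\text{the tree is complete but not spread}]\le e^{-W/2} \enspace .
\end{equation}

Two states at distance $\Delta$ violate $\binom{n-\Delta}{k}\le\binom nk e^{-k\Delta/n}$ common clauses of $\cC$. For a leaf $z$, there are $2^{h-1}$ leaves whose branches part from that of $z$ exactly $h$ segments before the end. In a spread tree each of them shares with $z$ at most a fraction $e^{-\eta wh/2}\le e^{-2h}$ of its violated clauses. Since $\sum_{h\ge1}2^{h-1}e^{-2h}<1/2$,
\begin{equation}\label{eq:union}
\text{the leaves of a spread tree together violate at least $\tfrac M2\tbinom nk$ clauses of $\cC$.}
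\end{equation}

The next lemma reduces stalling to a first moment bound for a single root state.

\begin{lemma}\label{lem:tree}
Let $a>0$ be a constant and $k\ge2/a$. Let $\cG$ be a property of complete trees. Suppose that
\begin{enumerate}[label=(\roman*)]
\item w.h.p.\ $F$ is such that the tree is complete and fails $\cG$ with probability $e^{-\Omega(n)}$, uniformly in $t$ and in the history;
\item for every $t$ and every state $\sigma$ there is a function $Z_{t,\sigma}(F)$ with $\E Z_{t,\sigma}\le\exp(-aMn/k^2)$ such that, from every history that is at $\sigma$ at time $u$, the tree is successful and has $\cG$ with probability at most $Z_{t,\sigma}(F)$.
\end{enumerate}
Then the algorithm stalls.
\end{lemma}

\begin{proof}
Given $F$ and the history up to time $u$, let $s$ be the probability of stopping after exactly $t$ steps. Each branching squares the conditional probability that all branches succeed, and $\E[Y^j]\ge(\E Y)^j$ for $Y\ge0$ and $j\ge1$. By induction from the leaves, the tree is successful with probability at least $s^M$. So for $F$ as in (i),
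\[
s^M\le Z^*+e^{-\Omega(n)} \enspace ,
\]
where $Z^*=Z_{t,\sigma_0}$ if $t<LW$, and $Z^*=\sum_{\sigma\in\Omega}Z_{t,\sigma}$ otherwise. In the first case $\E Z^*\le e^{-an/k^2}$, because $\sigma_0$ is independent of $F$. In the second case $M\ge k^3$, so $\E Z^*\le2^ne^{-akn}\le e^{-n}$.

Now take $M$-th roots and expectations, using concavity and $M\le2k^3$. The probability that $F$ is as in (i) and the algorithm stops after exactly $t$ steps is at most $e^{-2\kappa n}$, for some $\kappa>0$ that depends on neither $t$ nor $n$. Summing over $t\le e^{\kappa n}$ proves the lemma.
\end{proof}

For Theorem~\ref{thm:lower} we take $w=4/\eta$ and $K=64w$, and let $\cG$ be the property of being spread. Then (i) is~\eqref{eq:spread}. We will prove $\E Z_{t,\sigma}\le e^{-MN/8}$, which gives (ii) with $a=1/8$.

\subsection{Arbitrary Flaw Choice}

Here $\beta\ge K\ln(kd)$, so $N\ge32W\ln(kd)$. Fix $t$ and the root state $\sigma$. A \emph{sketch} assigns to every segment $j$ a multiset $A_j$ of clauses of $\cC$, of size equal to its length, and an end state. The start state of a segment is the end state of its parent, or $\sigma$ for the trunk. We require that
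\begin{itemize}
\item the end state agrees with the start state outside $\vbl(A_j)$, and
\item every variable of $A_j$ has an occurrence in $A_j$ that is false in the start state.
\end{itemize}
Every complete tree yields a sketch. The second condition holds because the first clause of the segment to touch a variable is violated when it is addressed. By Lemma~\ref{lem:charge}, a given sketch arises with probability at most its \emph{weight} $\prod_j d^{W}2^{-|\vbl(A_j)|}$.

Let $Z_{t,\sigma}(F)$ be the total weight of the sketches whose clauses all lie in $F$, and whose leaves satisfy $F$ and together violate at least $\frac M2\binom nk$ clauses of $\cC$. By~\eqref{eq:union} this bounds the probability of a successful spread tree, whatever the algorithm. The clauses violated by the leaves must be absent from $F$, so
\begin{equation}\label{eq:first}
\E Z_{t,\sigma}\le e^{-MN/2}\sum_{\text{sketches}}p^{\,m}\prod_j d^{W}2^{-|\vbl(A_j)|} \enspace ,
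\end{equation}
where $m$ is the number of distinct clauses in the sketch.

We bound the sum one segment at a time, taking parents before children. Call a clause of the current segment \emph{old} if it appears in a segment already considered, and \emph{new} otherwise. Only new clauses contribute a factor $p$.

\smallskip\noindent\emph{Old clauses.} There are at most $2MW$ candidates, so the set of old clauses can be chosen in at most $\sum_{i\le W}\binom{2MW}{i}\le(2eM)^W$ ways.

\smallskip\noindent\emph{New clauses.} Suppose that there are $i$ distinct new clauses. List them in any of the $i!$ orders, with variable sets $S_1,\dots,S_i$. Let $V_r$ consist of the variables in the chosen old clauses and in $S_1,\dots,S_{r-1}$, so that $|V_r|\le kW$. Consider a variable with $b\ge1$ occurrences in new clauses. Their signs can be chosen in at most $2^b\le3^b$ ways. If the variable is in none of the chosen old clauses, one of these occurrences must be false in the start state, which leaves $2^b-1\le3^{b-1}$ ways. So the number of sign patterns is at most $\prod_r3^{|S_r\cap V_r|}$. Summing over $k$-sets $S$ gives
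\[
p\sum_{S}3^{|S\cap V_r|}\le N\left(1+\frac{2|V_r|}{n}\right)^k\le Ne^{3w} \enspace .
\]
Since $W\le N\le k^2W$, the new clauses contribute at most $\sum_{i\le W}(Ne^{3w})^i/i!\le(e^{3w+1}k^2)^W$.

\smallskip\noindent\emph{Multiplicities and end state.} The multiplicities can be chosen in at most $2^W$ ways. The number of end states cancels the factor $2^{-|\vbl(A_j)|}$.

\smallskip
As $M\le2k^3$, each segment contributes at most $(8e^{3w+2}k^5d)^W\le(kd)^{6W}$ for large $k$. By~\eqref{eq:first},
\[
\E Z_{t,\sigma}\le\exp\bigl(12MW\ln(kd)-MN/2\bigr)\le e^{-MN/8} \enspace .
\]
Lemma~\ref{lem:tree} now gives part (a).

\subsection{Oblivious Flaw Choice}\label{sec:scan}

Here $N\ge32W\ln(2d)$. We condition on the seed; all our bounds are uniform in it. Given $F$, $t$ and $\sigma$, the tree is now determined by the values assigned in its steps. Let $Y_{t,\sigma}(F)$ be the probability that the tree of the Moser--Tardos algorithm, under the same rule, is successful and spread. Distortion multiplies the probability of any one tree by at most $d^{2MW}$. So we may take $Z_{t,\sigma}=d^{2MW}Y_{t,\sigma}$.

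To bound $\E Y_{t,\sigma}$ we generate $F$ together with the Moser--Tardos tree. Before each step, and at each leaf, we \emph{scan} the clauses of $\cC$ violated by the current state, in the order given by the rule. We query whether a clause is in $F$ unless this is already known, and we end the scan at the first member of $F$. The answers to successive queries are independent, and each is positive with probability $p$.

In a successful tree there is at most one positive answer per step, and every clause violated by a leaf has been queried. So if the tree is also spread, \eqref{eq:union} shows that at most $2MW$ of the first $Q=\lceil\frac M2\binom nk\rceil$ answers are positive. Therefore
\begin{equation}\label{eq:scan}
\E Y_{t,\sigma}\le\Pr[\Bin(Q,p)\le2MW]\le2^{2MW}(1-p/2)^Q\le2^{2MW}e^{-MN/4} \enspace .
\end{equation}
Hence $\E Z_{t,\sigma}\le(2d)^{2MW}e^{-MN/4}\le e^{-MN/8}$, and Lemma~\ref{lem:tree} gives part (b). \qed

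\section{Proof of Theorem~\ref{thm:MT}(b)}\label{sec:sharp}

Let $\beta\ge2(1+\eps)$ and $d=1$, and condition on the seed. We sharpen the scan argument by looking only at the last few steps of each branch. Take $\eta$ for $\delta=1/2$, put $\xi=\eps/20$ and $b=\lceil\xi n/k^2\rceil$, and choose $w\ge4/\eta$ so large that
\begin{equation}\label{eq:w}
\frac5\eta\sum_{h\ge1}2^he^{-\eta wh/5}\le\xi \enspace .
\end{equation}
We apply Lemma~\ref{lem:tree}, with $Z_{t,\sigma}(F)$ equal to the probability that the tree is successful and has the property $\cG$ specified below.

If $t<b$, then $M=1$, and we let $\cG$ always hold. Success requires at least $\binom nk$ queries with at most $b$ positive answers. As in~\eqref{eq:scan}, $\E Z_{t,\sigma}\le2^be^{-N/2}\le e^{-N/4}$.

Now let $t\ge b$. The segment that ends at a leaf $z$ has between $b$ and $W$ steps. Call its last $b$ steps the \emph{finale} of $z$. Let $X_z$ be the set of variables that are flipped in the finale and are touched by only one step of the segment. Let $\cG$ be the property that the tree is spread and
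\begin{equation}\label{eq:X}
|X_z|\ge(1-2\xi)kb/2\quad\text{for every leaf $z$.}
\end{equation}

We check condition (i). By Hoeffding's inequality, a finale makes at least $(1-\xi)kb/2$ flips, except with probability $e^{-\Omega(n)}$. Apply Lemma~\ref{lem:drift}(a) to the segment, with $\eps'=\xi^2/(10w)$ in place of $\eps$. Except with probability $e^{-b}$, the variables touched more than once account for at most $2\eps'kW\le\xi kb/2$ flips. This gives~\eqref{eq:X}, and together with~\eqref{eq:spread} it gives (i).

Call a clause of $\cC$ \emph{private} to $z$ if it is violated by $z$, and by no state of the tree other than those produced by the steps of the finale of $z$.

\begin{lemma}\label{lem:private}
In a tree with property $\cG$, every leaf has at least $(1+\eps/2)\,b/p$ private clauses.
\end{lemma}

\begin{proof}
Fix $x\in X_z$ and choose a uniformly random set $S$ of $k-1$ other variables. Let $C$ be the clause on $S\cup\{x\}$ that $z$ violates. Since $|X_z|\le kb$, the set $S$ meets $X_z$ with probability at most $k^2b/(n-1)\le2\xi$. In the last segment, $x$ satisfies $C$ up to and including the state at which the finale begins.

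The other segments fall into classes $h=1,\dots,\ell$, where $h$ is the largest index such that the segment is outside $\cT_h(z)$. Class $h$ has $2^h$ segments. Cut each of them into at most $5/\eta$ pieces of at most $\eta W/4$ steps. The first state of a piece differs from $z$ in at least $\eta khW/2$ variables, and the piece touches at most $\eta kW/4$ variables. So there are at least $\eta khW/4$ variables on which all states of the piece differ from $z$. A state of the piece can violate $C$ only if $S\cup\{x\}$ avoids these variables. This has probability at most
\[
\left(1-\frac{\eta khW}{4n}\right)^{k-1}\le e^{-\eta wh/5} \enspace .
\]
By~\eqref{eq:w}, with probability at least $1-3\xi$ the clause $C$ is private and $x$ is its only variable in $X_z$. Such clauses are distinct for distinct pairs $(x,S)$. Since $p\binom{n-1}{k-1}=\beta/k$, their number is at least
\[
(1-3\xi)\,|X_z|\,\frac{\beta}{kp}\ge(1-5\xi)(1+\eps)\frac bp\ge(1+\eps/2)\frac bp \enspace . \qedhere
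\]
\end{proof}

Generate $F$ by scanning, as in Section~\ref{sec:scan}, in two phases. The first phase carries out all steps outside the finales. The second carries out the finales and the scans at the leaves. No private clause is queried in the first phase, and different leaves have different private clauses.

So if the tree is successful and has $\cG$, the second phase makes at least $Q=\lceil(1+\eps/2)Mb/p\rceil$ queries and receives at most $Mb$ positive answers. By the Chernoff bound,
\[
\E Z_{t,\sigma}\le\Pr[\Bin(Q,p)\le Mb]\le\exp(-\eps^2Mb/12) \enspace .
\]
Thus condition (ii) holds for all $t$ with $a=\eps^2\xi/12$, and the algorithm stalls. \qed

\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:MT}(a)}\label{sec:upper}

Let $c_1=\min\{c_0(1/64),10^{-5}\}$, with $c_0$ from Lemma~\ref{lem:expand}. We show that the Shielded Walk succeeds in two cases:
\begin{enumerate}[label=(\Alph*)]
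\item $D=0$ and $\beta\le2(1-\eps)$;
\item $1\le D\le k/2$ and $\beta\le c_1D$.
\end{enumerate}
Case (A) is Theorem~\ref{thm:MT}(a). Theorem~\ref{thm:upper} follows with $c=c_1/3$. Indeed, if $d<2$ then (A) applies with $\eps=1/2$. Otherwise $D\ge1$ and $\ln(2d)\le3D$, so (B) applies.

\subsection{Exposing the Formula}

We use deferred decisions, as do the analyses in~\cite{Fix,CF}. Condition on the seed and on $\sigma_0$, and put $\lambda=p\binom{n-1}{k-1}=\beta/k$. We generate $F$ together with the run and keep a \emph{list} that contains every clause of $F$ violated so far. The list may also contain other clauses, and repetitions. Some entries have a distinguished variable, their \emph{anchor}. In case (A) we regard every step as open and use only rules 1 and 4.

\begin{enumerate}
\item At the start, reveal and list the clauses of $F$ violated by $\sigma_0$.
\item When a step begins, consider each unused variable $x$ of its clause. Let $Q_x$ be the set of the $\binom{n-1}{k-1}$ clauses of $\cC$ whose only true variable at this moment is $x$. Reveal only whether $Q_x$ meets $F$, that is, whether $x$ is critical. If it is, call $x$ \emph{loaded}.
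\item When a loaded variable $x$ is flipped for the first time, reveal $Q_x\cap F$ and list its members with anchor $x$. This is done before rules 4 and 5.
\item After an open step, take the flipped variables $x$ in turn. For each of the $\binom{n-1}{k-1}$ clauses of $\cC$ that contain $x$ and are now violated, toss a coin with success probability $p$. On success, list the clause with anchor $x$. If its membership in $F$ is not yet known, the coin decides it.
\item After a shielded step, consider the clauses of unknown membership that are now violated and contain at least two flipped variables. Reveal them, list those in $F$, and call these entries \emph{exceptional}.
\end{enumerate}

Until $x$ is first flipped, every member of $Q_x$ is satisfied by $x$, and has been since the start. During that time it is not violated, and it is not placed in any other set $Q_y$. So nothing is known about $Q_x$ in rule 2, and in rule 3 we know only that it meets $F$. Likewise, the clauses of unknown membership in rules 4 and 5 are subject to no conditioning. In particular, a variable becomes loaded with probability at most $\lambda$, and an application of rule 3 lists at most $1+\lambda\le2$ clauses in expectation.

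A shielded step flips no critical variable, so every clause of $F$ that it breaks contains two flipped variables. It follows that all violated clauses of $F$ are revealed and listed. Hence the information revealed suffices to run the walk.

We will specify numbers $s_0$ and $t_0$, both linear in $n$, with $s_0\le c_1n/k$. We \emph{watch} the run until it stops, or has made $t_0$ steps, or the list has more than $s_0$ entries. All counts below refer to the watched steps. We repeatedly use the following consequence of Kolmogorov's inequality for martingales. For a sequence of $O(n)$ random variables with bounded conditional variances, w.h.p.\ every partial sum is within $o(n)$ of the corresponding sum of conditional means.

\subsection{Overlaps and Repetitions}

Call a step a \emph{first visit} if its clause has not been addressed before, and a \emph{repeat} otherwise. Associate with each first visit one entry of the list that holds its clause. These entries are distinct and are among the first $s_0$.

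Given its size, each batch of clauses listed by rule 1, 3 or 4 has uniformly random distinct variable sets, apart from the anchor. We generate these sets from independent uniform tuples $R_1,R_2,\ldots\in[n]^k$. Entry $i$ takes its variables from $R_i$, omitting the last coordinate if it has an anchor. If this repeats a variable within the clause, or a clause within the batch, we redraw with fresh randomness and call the entry exceptional too. For $i\le s_0$, let $q_i$ be the number of coordinates of $R_i$ whose value appears in some other $R_j$ with $j\le s_0$.

\begin{lemma}\label{lem:overlap}
W.h.p., in all but $o(n)$ first visits the addressed clause has at most $1+q_i$ used variables, where $i$ is the associated entry. Moreover, for every function $g$ on $\{0,\dots,k\}$, w.h.p.\ $\sum_{i\le s_0}g(q_i)\le s_0\,\E g(q_1)+o(n)$.
\end{lemma}

\begin{proof}
Each of the first $s_0$ entries is redrawn with probability $O(1/n)$, and rule 5 lists $O(1/n)$ clauses per step in expectation. So w.h.p.\ at most $\ln n$ of these entries are exceptional. Also, w.h.p.\ no variable appears in more than $\ln n$ of $R_1,\dots,R_{s_0}$. We may therefore disregard the $O(\ln^2n)$ entries $i$ that are exceptional or whose tuple $R_i$ meets an exceptional clause.

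Consider a first visit associated with any other entry $i$, and a used variable $x$ of its clause other than the anchor. The earliest step that touched $x$ is a first visit, associated with an entry $j\ne i$ that is not exceptional. The variable $x$ is not the anchor of entry $j$, because anchors have been touched before their entries are listed. So $x$ appears in $R_j$. This proves the first claim.

Changing one coordinate of one tuple changes at most three of the $q_i$. The second claim follows from the bounded differences inequality.
\end{proof}

Given the other tuples, $q_i$ is binomial with $k$ trials and success probability at most $ks_0/n$. Thus
\begin{equation}\label{eq:q}
\E q_i\le k^2s_0/n\qquad\text{and}\qquad\Pr[q_i=j]\le(k^2s_0/n)^j/j! \enspace .
\end{equation}

Let $r$ be the number of repeats, so that we watch at most $s_0+r$ steps. Let $V$ be the total number of flips of used variables in first visits.

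\begin{lemma}\label{lem:repeat}
W.h.p.\ $kr\le16V+2ke^{-k/16}t_0+o(n)$.
\end{lemma}

\begin{proof}
Call a step \emph{lazy} if it flips fewer than $k/8$ variables. Every step resamples at least $k/2$ variables, so it is lazy with probability at most $e^{-k/16}$. Hence w.h.p.\ the number $y$ of lazy steps is at most $e^{-k/16}t_0+o(n)$.

Consider the subsequence of steps whose clause is addressed at least twice. It has at most $2r$ terms and at most $s_0$ distinct clauses. By Lemmas~\ref{lem:expand} and~\ref{lem:handover} with $\eps=1/64$, w.h.p.\ it has at most $kr/16$ handovers.

Exactly $r$ steps have their clause addressed again later. Let $i$ be such a step and $x$ a variable that it flips. Before the clause can be addressed again, a step at another clause must flip $x$ back. If that step is in the subsequence, then $(i,x)$ is a handover of the subsequence. Otherwise it is a first visit and its flip of $x$ is counted by $V$. Distinct pairs $(i,x)$ give distinct such flips. So $(r-y)k/8\le kr/16+V$, which proves the lemma.
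\end{proof}

\subsection{Completing the Proofs}

In each case we show that w.h.p., when we stop watching, the list has at most $s_0$ entries and $s_0+r<t_0$. The run must then have stopped, within $t_0\le n$ steps. All estimates below hold w.h.p., for large $k$.

\medskip\noindent\textbf{Case (A).} Let $t_0=\lceil4N/\eps\rceil$ and $s_0=\lfloor(1-\eps/2)t_0\rfloor$. Then $k^2s_0/n\le8/\eps$, so $s_0\le c_1n/k$. Each step lists $\lambda k/2=\beta/2\le1-\eps$ clauses in expectation. So the length of the list is at most
\[
N+(1-\eps)t_0+o(n)\le(1-3\eps/4)t_0+o(n)<s_0 \enspace .
\]
By Lemma~\ref{lem:overlap} and~\eqref{eq:q}, $V\le(1+8/\eps)t_0+o(n)$. Lemma~\ref{lem:repeat} then gives $r<\eps t_0/2$, so $s_0+r<t_0$.

\medskip\noindent\textbf{Case (B).} Let $s_0=\lfloor2N\rfloor$ and $t_0=\lceil3N\rceil$. Then $k^2s_0/n\le2\beta\le c_1k$. Let $\Sigma$ be the sum of $|B|$ over all open steps, and $\Sigma_1$ the same sum over the open first visits.

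Used and loaded variables are flipped only in open steps, where they belong to $B$. So $V\le\Sigma_1$, and rule 3 is applied at most $\Sigma$ times. In an open step, rule 4 lists at most $\beta\le D<|B|$ clauses in expectation. Hence the length of the list is at most
\begin{equation}\label{eq:list}
N+3\Sigma+o(n) \enspace .
\end{equation}

Let $Y$ be the number of variables that become loaded in a given step. Given the past, $\Pr[Y=j]\le\beta^j/j!$. By Lemma~\ref{lem:overlap}, all but $o(n)$ open first visits satisfy $D<|B|\le1+q_i+Y$. For these $q_i+Y\ge D\ge1$, and therefore
\[
|B|\le4\max\{q_i,Y\}\le4\bigl(g(q_i)+g(Y)\bigr),\qquad\text{where } g(j)=j\cdot\mathbf 1[j\ge D/2] \enspace .
\]
By~\eqref{eq:q}, both $\E g(q_i)$ and the conditional mean of $g(Y)$ are at most
\[
\sum_{j\ge D/2}j\,\frac{(2\beta)^j}{j!}\le\sum_{j\ge1}j\,(4ec_1)^j\le12c_1 \enspace .
\]
Summing over $s_0$ entries and $t_0$ steps gives $\Sigma_1\le240c_1N+o(n)$. By Lemma~\ref{lem:repeat},
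\[
\Sigma\le\Sigma_1+kr\le17\Sigma_1+6ke^{-k/16}N+o(n)\le N/10 \enspace .
\]
So by~\eqref{eq:list} the list has fewer than $s_0$ entries. The same estimate gives $r\le N/10$, so $s_0+r<t_0$. \qed

\begin{thebibliography}{99}

\bibitem{AC} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. In \emph{FOCS}, 2008.

\bibitem{AI} D.~Achlioptas and F.~Iliopoulos. Random walks that find perfect objects and the Lov\'asz local lemma. \emph{J. ACM}, 63(3), 2016. arXiv:1406.0242.

\bibitem{AIK} D.~Achlioptas, F.~Iliopoulos, and V.~Kolmogorov. A local lemma for focused stochastic algorithms. \emph{SIAM J. Comput.}, 48(5), 2019. arXiv:1809.01537.

\bibitem{AIS} D.~Achlioptas, F.~Iliopoulos, and A.~Sinclair. Beyond the Lov\'asz local lemma: point to set correlations and their algorithmic applications. In \emph{FOCS}, 2019. arXiv:1805.02026.

\bibitem{AP} D.~Achlioptas and Y.~Peres. The threshold for random $k$-SAT is $2^k\log 2-O(k)$. \emph{J. Amer. Math. Soc.}, 17(4), 2004.

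\bibitem{BH} G.~Bresler and B.~Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. In \emph{FOCS}, 2021. arXiv:2106.02129.

\bibitem{CCSSVZ} J.~D. Catarata, S.~Corbett, H.~Stern, M.~Szegedy, T.~Vyskocil, and Z.~Zhang. The Moser--Tardos Resample algorithm: where is the limit? (An experimental inquiry). In \emph{ALENEX}, 2017.

\bibitem{Fix} A.~Coja-Oghlan. A better algorithm for random $k$-SAT. \emph{SIAM J. Comput.}, 39(7), 2010. arXiv:0902.3583.

\bibitem{CF} A.~Coja-Oghlan and A.~Frieze. Analyzing Walksat on random formulas. \emph{SIAM J. Comput.}, 43(4), 2014. arXiv:1106.0120.

\bibitem{CHH} A.~Coja-Oghlan, A.~Haqshenas, and S.~Hetterich. Walksat stalls well below the satisfiability threshold. arXiv:1608.00346, 2016.

\bibitem{GST} H.~Gebauer, T.~Szab\'o, and G.~Tardos. The local lemma is asymptotically tight for SAT. \emph{J. ACM}, 63(5), 2016.

\bibitem{Harris} D.~G. Harris. Lopsidependency in the Moser--Tardos framework: beyond the lopsided Lov\'asz local lemma. \emph{ACM Trans. Algorithms}, 13(1), 2016. arXiv:1610.02420.

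\bibitem{HV} N.~Harvey and J.~Vondr\'ak. An algorithmic proof of the Lov\'asz local lemma via resampling oracles. In \emph{FOCS}, 2015. arXiv:1504.02044.

\bibitem{HLS} K.~He, Q.~Li, and X.~Sun. Moser--Tardos algorithm: beyond Shearer's bound. In \emph{SODA}, 2023.

\bibitem{HS} B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. In \emph{FOCS}, 2022.

\bibitem{KS} K.~Kolipaka and M.~Szegedy. Moser and Tardos meet Lov\'asz. In \emph{STOC}, 2011.

\bibitem{Kol} V.~Kolmogorov. Commutativity in the algorithmic Lov\'asz local lemma. \emph{SIAM J. Comput.}, 47(6), 2018. arXiv:1506.08547.

\bibitem{MT} R.~A. Moser and G.~Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM}, 57(2), 2010.

\bibitem{Pap} C.~H. Papadimitriou. On selecting a satisfying truth assignment. In \emph{FOCS}, 1991.

\bibitem{RV} M.~Rahman and B.~Vir\'ag. Local algorithms for independent sets are half-optimal. \emph{Ann. Probab.}, 45(3), 2017.

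\bibitem{SKC} B.~Selman, H.~A. Kautz, and B.~Cohen. Noise strategies for improving local search. In \emph{AAAI}, 1994.

\bibitem{SM} G.~Semerjian and R.~Monasson. Relaxation and metastability in a local search procedure for the random satisfiability problem. \emph{Phys. Rev. E}, 67, 2003.

\end{thebibliography}

\end{document}
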